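# The Size of Recurrent Neural Networks Tracking a Logic Program under Arbitrary Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hölldobler, Kalinke and Störr showed that a 3–layered recurrent network can approximate the iteration of the meaning function of an acyclic logic program with an injective level mapping. They asked for a practical representation of interpretations by vectors of fixed length. We give limits on what such a representation can achieve. A network is required to follow the iteration from every interpretation, with an error below half the least distance between the codes of interpretations that differ on the first $N$ atoms. For the two–clause addition program with an explicit level mapping, and for *every* encoding in $[0,1]^d$, following $d$ steps takes $2^{\Omega(N/d^5)}$ hidden units for infinitely many $N$. This holds for any fixed piecewise polynomial activation function and arbitrary real weights. For the logistic function, exponentially many units or exponentially many digits are needed. The number of steps is optimal to within one. For every program of the class and every $d\ge3$, some encoding allows $d-2$ steps to be followed, for all $N$, with a number of piecewise linear units that grows as slowly as we please.

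**Keywords:** Recurrent Neural Networks, Logic Programs, Distributed Representations, Lower Bounds.

## 1. Introduction

A connectionist system that reasons with a first order logic program $\mathcal P$ has to hold an infinite object, an interpretation, in finitely many units. Hölldobler, Kalinke and Störr [13] store it in the quaternary digits of one real number. If $\mathcal P$ is acyclic with respect to an injective level mapping, this turns the meaning function $T_{\mathcal P}$ into a contraction. By Funahashi's theorem [10] a feed forward network approximates the contraction, and with recurrent connections it follows the iteration of $T_{\mathcal P}$.

The size of the network is not estimated in [13]. Its authors point out that other encodings may be used, regard their own as impractical, and propose to search for distributed representations of fixed length. The approximation theorem was later extended to programs with continuous meaning functions [12] and made constructive [6], and the digits were spread over several units [4, 5]. These constructions work with particular encodings and distinguish the truth assignments to finitely many atoms, so their size can be exponential in the number of atoms. The representation problem heads the list of challenges in [3].

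The usual lower bound techniques do not settle whether a better encoding removes this growth. Counting oscillations [17] applies to a given real function, but the function changes with the encoding. Counting networks, as in the simulation of automata [1], yields hard members of a large family, whereas we are interested in one small program. Moreover, an encoding may be tailored to the program and may contain the results of all future computation steps. Cotler and Rezchikov [8] restrict the complexity of encoders and decoders because computation can be hidden in them. We allow any encoder, and require only that the states of the network stay close to the correct codes, as they do in [13].

Can a suitable encoding then make the network small? How much is gained by using $d$ units instead of one? We show that the answer depends on the number of steps for which the network is run. For $d-2$ steps, every acyclic program with an injective level mapping has an encoding under which very small piecewise linear networks suffice. For $d$ steps, the addition program with an explicit level mapping needs exponentially large piecewise polynomial networks under every encoding, at infinitely many degrees of accuracy. To our knowledge, this is the first exponential lower bound for approximating the iteration of a single program that does not restrict the encoding.

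Section 2 fixes the notation, and Section 3 defines encodings and tracking. Section 4 presents the program. Section 5 contains the geometric fact behind the lower bound, which is derived in Section 6. The small networks are given in Section 7, and Section 8 discusses the scope of the results. All proofs are in the appendix.

## 2. Preliminaries

We write $|x|$ for the maximum norm and $|x|_2$ for the Euclidean norm. Logarithms are binary.

### 2.1. Logic Programs

An *interpretation* is a subset $I$ of the Herbrand base $B_{\mathcal P}$, which we assume to be infinite. The set $T_{\mathcal P}(I)$ consists of the heads of those ground instances of clauses whose bodies are true in $I$. We write $T$ if the program is understood. A program is *acyclic* with respect to a level mapping if, in each ground instance of a clause, the head has a greater level than every atom in the body [2].

An injective level mapping can be renumbered in increasing order. We therefore assume that each level $1,2,\ldots$ belongs to exactly one atom. Let $I|_N$ be the set of atoms in $I$ of level at most $N$. For an acyclic program, $T(I)|_N$ depends only on $I|_{N-1}$. Hence $T$ has a unique fixed point $M_{\mathcal P}$, and $T^j(I)|_N=M_{\mathcal P}|_N$ for all $j\ge N$.

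### 2.2. Networks

A *network* with $d$ input units, $d$ output units and $m\ge1$ hidden units computes
$$F(x)=c_0+\sum_{i=1}^m c_i\,\phi(w_i\cdot x-\theta_i),\qquad c_i,w_i\in\mathbb R^d,\quad\theta_i\in\mathbb R .$$
Its *weights* are the entries of $c_i$ and $w_i$ for $i\geq1$. With recurrent connections it computes the iterates $F^j$.

The activation function $\phi$, and likewise the network, has *order* $q\ge1$ if, after at most $q$ breakpoints are removed from $\mathbb R$, it is a polynomial of degree at most $q$ on each remaining interval. Threshold and rectified linear units have order 1. The *saturation function* $\min(1,\max(0,z))$ has order 2 and satisfies the hypotheses of Funahashi's theorem. We also treat the *logistic function* $\sigma(z)=1/(1+e^{-z})$. Some condition on $\phi$ is necessary, because there is a sigmoidal function with which a bounded number of units approximates every continuous function on a compact interval [14].

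### 2.3. Polynomials

We use two classical bounds.

**Theorem 1.** *Consider real polynomials in $d$ variables of degree at most $D\ge1$.*

*(i) [18, 11] Any $p\ge1$ of them take at most $(22pD)^d$ sign vectors in $\{-,0,+\}^p$.*

*(ii) (Bézout, see [15]) Any $d$ of them have at most $D^d$ common real zeros at which their gradients are linearly independent.*

The published form of (i) is $(8eDp/d)^d$ for $p\ge d$. For $p<d$ the bound $3^p$ suffices.

## 3. Encodings and Tracking

**Definition 1.** An *encoding of length $d$* is a mapping $E:2^{B_{\mathcal P}}\to[0,1]^d$ whose *resolution*
$$\delta(N)=\inf\{\,|E(I)-E(J)| : I|_N\ne J|_N\,\}$$
is positive for every $N\ge1$.

By compactness, every injective mapping that is continuous in the product topology is an encoding. The mapping $R$ of [13] has length 1 and resolution at least $\frac23 4^{-N}$. An encoding may depend on the program and need not be computable.

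**Definition 2.** A network $F$ *tracks* $\mathcal P$ under $E$ *for $t$ steps with error $\varepsilon$* if
$$|F^j(E(I))-E(T^j(I))|<\varepsilon\qquad\text{for all } I \text{ and all } 0\le j\le t .$$
If $\varepsilon=\delta(N)/2$, it tracks $\mathcal P$ *to degree $N$*.

Tracking to degree $N$ ensures that decoding by a nearest code gives the correct truth values to the first $N$ atoms.

The method of [13] produces tracking networks whichever encoding is used. Suppose that $f\circ E=E\circ T$, where $f:\mathbb R^d\to\mathbb R^d$ has Lipschitz constant at most $\Lambda$ for some $\Lambda\ge1$. Suppose also that $|F-f|<\delta(N)/(2d\Lambda^d)$ at all points within distance $\frac12$ of a code. Each step then multiplies the error by at most $\Lambda$ and adds less than $\delta(N)/(2d\Lambda^d)$. So $F$ tracks $\mathcal P$ for $d$ steps to degree $N$.

We need only the following information about the resolution.

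**Proposition 1.** *Every encoding of length $d$ satisfies $\delta(N)\le2^{1-N/d}$ for all $N$, and $\delta(5dn)\le\delta(n)^{4d}$ for infinitely many $n$.*

## 4. The Addition Program

Let $\mathcal A$ be the definite program
$$\begin{aligned}&add(0,Y,Y),\\ &add(s(X),Y,Z)\leftarrow add(X,s(Y),Z).\end{aligned}$$
We abbreviate $add(s^i(0),s^j(0),s^k(0))$ by $A(i,j,k)$. By induction on $t$,
$$T^t(I)=\{A(i,j,i+j): i<t\}\ \cup\ \{A(i+t,j,k): A(i,j+t,k)\in I\}.\tag{1}$$
Thus the truth value of $A(i,j,k)$ is passed on for $j$ steps and is then forgotten.

The Herbrand base splits into the *chains*
$$A(0,l,k),\ A(1,l-1,k),\ \ldots,\ A(l,0,k),$$
one for each pair $(l,k)$. We list the chains by increasing *rank* $(l+1)^3(k+1)$, break ties by $l$, and keep the displayed order within each chain. The level of an atom is its position in this list. The program is acyclic with respect to this level mapping, which we use for $\mathcal A$ from now on.

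For each fixed lifetime, a positive fraction of the atoms is forgotten after exactly that many steps. This gives a wide tree of interpretations whose runs merge one step after another.

**Proposition 2.** *Let $d\ge1$ and $n\ge32d^3$. There are an integer $K$ with*
$$2^{n/(32d^2)}\le K\le2^{n/(16d^2)}$$
*and interpretations $I_w$, indexed by the nonempty words $w$ of length at most $d+1$ over $K$ letters, such that*

*(i) $T_{\mathcal A}^{\,d-j}(I_{a_0\ldots a_d})=I_{a_0\ldots a_j}$ for $0\le j\le d$, and*

*(ii) $I_w|_n\ne I_{w'}|_n$ whenever $w$ and $w'$ are siblings.*

Here two words are *siblings* if they have the same length and differ exactly in their last letter.

## 5. Fitting Polynomials to a Tree

Suppose for a moment that $F$ is affine and makes no error. Whenever runs merge, the affine hull of the codes that are still reachable loses a dimension. After $d$ steps only one point would be left, although $K$ runs are still distinct.

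For an approximation this argument fails, because the encoding may keep information in perturbations smaller than the error, and large weights may recover it. The next proposition replaces the argument. It makes no assumption about the coefficients of the polynomials or the positions of the points.

**Proposition 3.** *Let $d,D\ge1$, $0<\delta\le1$ and $0<\varepsilon\le(\delta/(27d))^{d+1}$. For each nonempty word $w$ of length at most $d+1$ over $K$ letters let $y(w)\in[0,1]$, and suppose that the values of siblings differ by at least $\delta$. Let $G_0,\ldots,G_d$ be polynomials on $\mathbb R^d$ of degree at most $D$. If for every word $a=a_0\ldots a_d$ there is a point $x_a$ with*
$$|G_j(x_a)-y(a_0\ldots a_j)|<\varepsilon\qquad(0\le j\le d),$$
*then $K\le22^{d^2}D^d$.*

The proof removes the last level of the tree, and moves the remaining points onto a hypersurface of controlled degree. Each repetition uses up one dimension and multiplies the error by $27d/\delta$. After $d$ repetitions only a finite set is left, and Theorem 1 bounds its size. The argument is in the spirit of Yomdin's estimates for near–critical values [19]. It uses a penalized maximum as in Ekeland's variational principle [9].

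## 6. A Lower Bound for Every Encoding

The first $d$ iterates of a network of order $q$ are piecewise polynomial, and their pieces can be counted layer by layer as in [7]. One piece contains a large part of the tree of Proposition 2. Applying Proposition 3 to this part gives the following bound.

**Proposition 4.** *Let $E$ be an encoding of length $d$ and let $n\ge32d^3$. If a network of order $q$ with $m$ hidden units tracks $\mathcal A$ for $d$ steps with error $\delta(n)^{4d}$, then*
$$484\,m\,q^{d+1}\ge2^{n/(32d^4)} .$$

Logistic networks reduce to this case.

**Proposition 5.** *Let $F$ be a logistic network with $m$ hidden units and weights of absolute value at most $2^b$, where $b\geq0$, and let $0<\eta<1$. There is a network $\tilde F$ with $m$ hidden units and of order at most $C_d\,(m+b+\log\frac1\eta)$ such that $|F^j-\tilde F^j|<\eta$ on $\mathbb R^d$ for all $j\le d$. The constant $C_d$ depends only on $d$.*

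Together with Proposition 1 we obtain the main result.

**Theorem 2.** *Let $E$ be any encoding of length $d$ for $\mathcal A$. There are infinitely many $N$ such that every network with $m$ hidden units that tracks $\mathcal A$ under $E$ for $d$ steps to degree $N$ satisfies the following.*

*(i) If it has order $q$, then, whatever its weights are,*
$$m\ge\frac{2^{N/(160d^5)}}{484\,q^{d+1}} .$$

*(ii) If it is logistic, its weights are at most $2^b$ in absolute value, and $\delta(N)\ge2^{-b}$, then*
$$\max(m,b)\ge2^{N/(500d^6)} .$$

Many encodings, among them $R$, spend only $O(N)$ digits on the first $N$ atoms. For these the lower bound holds at every sufficiently high accuracy.

**Corollary 1.** *Let $E$ be an encoding of length $d$ with $\delta(N)\ge2^{-\alpha N}$ for all $N$, and fix $q$. There is a $c>0$, depending only on $\alpha$ and $d$, such that the following holds for all sufficiently small $\varepsilon$. A network that tracks $\mathcal A$ for $d$ steps with error $\varepsilon$ has $m\ge\varepsilon^{-c}$ if it has order $q$. It has $\max(m,b)\ge\varepsilon^{-c}$ if it is logistic with weights of absolute value at most $2^b$. In particular, for tracking to degree $N$ these bounds are exponential for all large $N$.*

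Distributing the digits over $d$ units, as in [4, 5], gives an upper bound of the same form.

**Proposition 6.** *For every $d$ there is an encoding of length $d$ under which, for every $N$, a network with at most $d\,2^{N/d+2}$ saturation units tracks $\mathcal A$ to degree $N$ for any number of steps.*

Thus $d$ units can divide the exponent by $d$, and no encoding divides it by more than $160d^5$ for all large $N$.

## 7. Small Networks for Short Runs

Theorem 2 requires $d$ steps, and its conclusion concerns infinitely many $N$ rather than all large $N$. We now show that both features belong to the problem. The first observation is that finitely many atoms can be encoded so that $T$ is almost a multiplication by a constant.

**Proposition 7.** *Let $\mathcal P$ be acyclic with an injective level mapping and let $N\ge1$. There are $\gamma,\rho\in(0,1)$ and a mapping $\chi:2^{B_{\mathcal P}}\to[0,1]$, depending only on $I|_N$, such that*

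*(i) $|\chi(I)-\chi(J)|\ge\gamma$ whenever $I|_N\ne J|_N$, and*

*(ii) $|\rho^j\chi(I)-\chi(T^j(I))|\le\gamma/8$ for all $I$ and all $j\ge0$.*

We superimpose such codes for a rapidly increasing sequence of degrees. At a given accuracy the network treats the newest visible code by multiplication. It reads the future values of the preceding code from a shift register, similar to the delay coordinates of [16], whose contents are smaller than the permitted error. All older codes are handled by a small table. The two recent codes occupy two units, which leaves $d-2$ units for the register.

**Theorem 3.** *Let $\mathcal P$ be acyclic with an injective level mapping, let $d\ge2$, and let $h:\mathbb N\to\mathbb N$ be nondecreasing and unbounded. There is a continuous encoding of length $d$ with the following properties.*

*(i) For every $N$, a network with at most $h(N)+d$ saturation units tracks $\mathcal P$ to degree $N$ for $d-2$ steps.*

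*(ii) For infinitely many $N$, a network with at most $h(N)+d$ saturation units tracks $\mathcal P$ to degree $N$ for any number of steps.*

For example, $\mathcal A$ has an encoding of length 10 under which eight steps can be tracked with $O(\log\log N)$ saturation units. Under this encoding, and under every other encoding of length 10, ten steps require $2^{\Omega(N)}$ saturation units for infinitely many $N$.

## 8. Discussion and Future Work

A change of representation does not make the approximation scheme of [13] efficient for all acyclic programs. For the addition program, no encoding of fixed length admits tracking networks of subexponential size with a fixed piecewise polynomial activation function. The difficulty lies in the iteration: by Theorem 3, a single application of $T_{\mathcal P}$ can be made very cheap with $d=3$. That theorem marks the limit of the lower bound and is not a practical proposal, since its encoder runs the program in advance and uses very high precision.

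The lower bound concerns runs from all interpretations. Merely approaching the code of $M_{\mathcal P}$ can be done by a constant network. It also concerns closeness to the correct code. We make no claim about networks whose states are far from that code but are read correctly by some decoder.

The level mapping affects the rate of growth. If the chains are listed by $l+k$, that is, by the size of their atoms, then the first $n$ levels contain $\Theta(n^{2/3})$ chains with $l\ge d$. Using these chains in the same proofs gives the lower bound $2^{\Omega(N^{2/3})}$ for fixed $d$ and $q$.

Three questions remain open. The first is the case of exactly $d-1$ steps for $d\ge2$. The second is the true dependence of the exponent on $d$, between $N/d^5$ and $N/d$. The third is whether the bound for logistic networks holds without any reference to weights and precision.

## Appendix

We use two properties of saturation units. First, given $p$ disjoint compact intervals and a vector for each, $p-1$ units compute a function of $w\cdot x$ that takes the prescribed vector on each interval. One unit rises in each gap. Second, $d$ units compute any linear map on a bounded subset of $\mathbb R^d$, by working in their linear range.

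**Proof of Proposition 1:** The cube $[0,1]^d$ contains $2^N$ codes at mutual distance at least $\delta(N)$, and $\delta(N)\le1$. Comparing volumes gives $2^N\le(1+1/\delta(N))^d\le(2/\delta(N))^d$. This is the first claim.

Let $g(N)=\log(1/\delta(N))$. If the second claim failed, we would have $g(5dn)\le4d\,g(n)$ for all $n$ from some $n_1$ on. Hence
$$(5d)^i n_1/d-1\le g((5d)^in_1)\le(4d)^ig(n_1)$$
for all $i$, which is impossible. □

**Proof of Proposition 2:** Let $\Gamma$ be the set of pairs $(l,k)$ with $d\le l<2d$ and $k+1\le n/(16d^3)$. It has $\kappa=d\lfloor n/(16d^3)\rfloor$ elements, so $n/(32d^2)\le\kappa\le n/(16d^2)$. The corresponding chains have rank at most $n/2$. All chains of rank at most $n/2$ together contain at most
$$\sum_{l\ge0}(l+1)\frac{n}{2(l+1)^3}<n$$
atoms. So all atoms in the chains of $\Gamma$ have level at most $n$.

Take the $K=2^\kappa$ subsets of $\Gamma$ as letters, and put
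$$I_{a_0\ldots a_d}=\{A(l-d+j,\ d-j,\ k): 0\le j\le d,\ (l,k)\in a_j\}.$$
By (1), $T^{d-j}(I_{a_0\ldots a_d})$ depends only on $a_0,\ldots,a_j$. We call it $I_{a_0\ldots a_j}$, which gives (i). For $(l,k)\in\Gamma$ we have $l\ge d$, so (1) also shows that $A(l,0,k)\in I_{a_0\ldots a_j}$ iff $(l,k)\in a_j$. This gives (ii). □

**Proof of Proposition 3:** For $0\le r\le d$ let
$$\Delta_r=11^{d-r}dD,\qquad\varepsilon_r=\varepsilon\,(27d/\delta)^{d-r}\le\delta/27 .$$
Since $\Delta_0^d\le22^{d^2}D^d$, it suffices to derive a contradiction from $K>\Delta_0^d$. Under this assumption we prove the following statement for $r=d,d-1,\ldots,0$.

$(S_r)$ *There are polynomials $H_1,\ldots,H_{d-r}$ with $dD+\sum_i\deg H_i\le\Delta_r$ whose gradients are linearly independent at every point of their common zero set $Z$. There are polynomials $G_0,\ldots,G_r$ of degree at most $D$, and for each word $a=a_0\ldots a_r$ a point $x_a\in Z$, such that $|G_j(x_a)-y(a_0\ldots a_j)|<\varepsilon_r$ for all $j\le r$.*

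The hypothesis is $(S_d)$, with $Z=\mathbb R^d$. In $(S_0)$ the $K$ points are distinct, because their values under $G_0$ are distinct. Theorem 1(ii) then gives $K\le\Delta_0^d$, the desired contradiction. It remains to derive $(S_{r-1})$ from $(S_r)$ for $r\ge1$.

*Step 1: An auxiliary polynomial.* The set $Z$ is a closed real analytic submanifold of dimension $r$. Choose a base point in each of its at most countably many components. Write $\pi=(G_0,\ldots,G_{r-1})$ and $g=G_r$, and let
$$W=\det(\nabla H_1,\ldots,\nabla H_{d-r},\nabla G_0,\ldots,\nabla G_{r-1}).$$

Suppose that we add linear forms to $G_0,\ldots,G_{r-1}$. The value of $W$ at a base point is a polynomial in their coefficients. It is not the zero polynomial, because the $\nabla H_i$ are independent. Hence almost every choice makes $W$ nonzero at all base points. Similarly, adding almost any constant to $g$ makes $g\ne2$ at all base points. We make both changes, so small that the finitely many strict inequalities in $(S_r)$ remain true.

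For $i<r$ let $W_i$ be the determinant $W$ with $\nabla G_i$ replaced by $\nabla g$. By multilinearity, for every $z\in Z$,
$$\mathrm dg=\sum_{i<r}c_i\,\mathrm dG_i\ \text{ on the tangent space of } Z \text{ at } z\quad\Longrightarrow\quad W_i(z)=c_iW(z)\ \text{ for all } i<r.\tag{A1}$$

Put $\xi=d\cdot\varepsilon_r$. Choose $S\in[\delta/(8\xi),\delta/(4\xi)]$ such that
$$V=\sum_{i<r}W_i^2-S^2W^2$$
is nonzero at all base points. Only countably many values of $S$ are excluded. Choose $R_0$ greater than all $|x_a|_2$ and different from the norms of the base points. Then
$$Q=V\cdot(g-2)\cdot(|x|_2^2-R_0^2)$$
is nonzero at all base points. By analyticity it does not vanish identically on any nonempty open subset of $Z$. Its degree is at most $2\Delta_r+D+2\le5\Delta_r$.

*Step 2: Finding zeros of $Q$.* Fix a word $w=a_0\ldots a_{r-1}$. Let $B\subset\mathbb R^r$ be the closed Euclidean ball with centre $\bar y=(y(a_0),\ldots,y(a_0\ldots a_{r-1}))$ and radius $26\xi/\delta$, and let $B^\circ$ be its interior. We claim that $Q$ has a zero in the compact set
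$$C=\{x\in Z:\ \pi(x)\in B,\ g(x)\le2,\ |x|_2\le R_0\}.$$

Assume that it has none. Then $C\cap\pi^{-1}(B^\circ)$ is open in $Z$. Moreover, $C$ is the disjoint union of the compact sets $C^+$ and $C^-$ on which $V$ is positive and negative, respectively. Call the $K$ points $x_{wa_r}$ the *children*. They lie in $C$ and satisfy $|\pi-\bar y|_2<\xi$ and $g>-1$. We distinguish two cases.

(a) *Some child lies in $C^+$.* Let $z$ maximize $g-S|\pi-\bar y|_2$ on $C^+$. Comparison with the child gives $2-S|\pi(z)-\bar y|_2>-1-S\xi$. Therefore
$$|\pi(z)-\bar y|_2<\xi+3/S\le25\xi/\delta ,$$
and so $C^+$ contains a neighbourhood of $z$ in $Z$. For $x$ in this neighbourhood, maximality and the triangle inequality give
$$g(x)-g(z)\le S\,|\pi(x)-\pi(z)|_2 .$$
Hence $|\mathrm dg(v)|\le S|\mathrm d\pi(v)|_2$ for every tangent vector $v$ at $z$. It follows that $\mathrm dg=c\cdot\mathrm d\pi$ on the tangent space for some $c$ with $|c|_2\le S$. By (A1), $V(z)=(|c|_2^2-S^2)W(z)^2\le0$. This contradicts $z\in C^+$.

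(b) *All children lie in $C^-$.* On $C^-$ we have $W\ne0$. So $\pi$ is a local diffeomorphism from $C^-\cap\pi^{-1}(B^\circ)$ to $B^\circ$. It is proper because $C^-$ is compact, and hence it is a covering. As $B^\circ$ is simply connected, the domain is a disjoint union of sheets, each of which is mapped diffeomorphically onto $B^\circ$.

Each sheet contains a solution of the $d$ equations $H_i=0$, $\pi=\bar y$ with $W\ne0$. By Theorem 1(ii) there are at most $\Delta_r^d<K$ sheets. Thus the children $x,x'$ belonging to two different letters lie on the same sheet.

By (A1), the gradient of $g\circ\pi^{-1}$ on this sheet is $(W_i/W)_{i<r}$. Its Euclidean norm is less than $S$ because $V<0$. Since $B^\circ$ is convex,
$$|g(x)-g(x')|\le2\xi S\le\delta/2 .$$
But the values of siblings differ by at least $\delta$, so $|g(x)-g(x')|>\delta-2\varepsilon_r>\delta/2$. This contradiction proves the claim.

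*Step 3: Passing to a smooth hypersurface.* For each word $w$ of length $r$, Step 2 gives a zero $z_w\in Z$ of $Q$ with
$$|\pi(z_w)-\bar y|_2\le26\xi/\delta<\varepsilon_{r-1}.$$
Choose a connected open neighbourhood $U_w$ of $z_w$ in $Z$ on which $|\pi-\bar y|_2<\varepsilon_{r-1}$. As $Q$ does not vanish identically on $U_w$, the function $Q^2$ takes all sufficiently small positive values there.

There are finitely many words. By Sard's theorem, some regular value $\eta>0$ of $Q^2|_Z$ is therefore taken on every $U_w$. Let $H_{d-r+1}=Q^2-\eta$, and let $x_w$ be a zero of this polynomial in $U_w$. Regularity of $\eta$ gives the independence of the gradients. The new polynomial has degree at most $10\Delta_r$, and $11\Delta_r=\Delta_{r-1}$. This establishes $(S_{r-1})$. □

**Proof of Proposition 4:** Let $F$ be the network and let $\delta=\delta(n)$. Take $K$ and the interpretations $I_w$ from Proposition 2.

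*Step 1: Projection to a line.* Put $\delta'=\delta/(4dK^{d+2})$ and choose $u$ uniformly at random in $[0,1/d]^d$. For siblings $w,w'$, the vector $E(I_w)-E(I_{w'})$ has a coordinate of absolute value at least $\delta$. Fixing the other coordinates of $u$, we see that
$$|u\cdot(E(I_w)-E(I_{w'}))|<\delta'$$
has probability at most $2d\delta'/\delta=1/(2K^{d+2})$. There are $\sum_{j=0}^dK^j\binom K2\le K^{d+2}$ pairs of siblings. So we can fix $u$ such that the numbers $y(w)=u\cdot E(I_w)\in[0,1]$ differ by at least $\delta'$ on siblings.

For $a=a_0\ldots a_d$ let $x_a=E(I_a)$. We have $|u\cdot v|\le|v|$ for all $v$. So tracking and Proposition 2(i) give
$$|u\cdot F^{d-j}(x_a)-y(a_0\ldots a_j)|<\delta^{4d}\qquad(0\le j\le d).\tag{A2}$$

We have $K^{d+2}\le2^{3n/(16d)}$. Since $n\ge32d^3$, we also have $216d^2\le2^{13n/(16d)}$. Together with Proposition 1 this yields
$$108d^2K^{d+2}\le2^{n/d-1}\le1/\delta .$$
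Hence $\delta'/(27d)\ge\delta^2$, and
$$\delta^{4d}\le\delta^{2(d+1)}\le(\delta'/(27d))^{d+1}.\tag{A3}$$

*Step 2: Counting pieces.* Let $j<d$. Consider a set on which $F^j$ agrees with a polynomial map of degree at most $q^j$. Split the set according to the signs of the at most $mq$ polynomials $w_i\cdot F^j(x)-\theta_i-\beta$, where $\beta$ runs through the breakpoints of $\phi$. By Theorem 1(i) there are at most $(22mq^d)^d$ parts. On each of them $F^{j+1}$ agrees with a polynomial map of degree at most $q^{j+1}$.

Starting with $F^0$ on $\mathbb R^d$, we obtain a partition into $p\le(22mq^d)^{d^2}$ pieces. On each piece, all of $F^0,\ldots,F^d$ agree with polynomial maps of degree at most $q^d$.

*Step 3: A subtree within one piece.* Colour each word $a$ of length $d+1$ by the piece containing $x_a$. Proceeding to shorter words, give each word a most frequent colour among its $K$ extensions by one letter. Now start at the empty word and repeatedly keep $\lceil K/p\rceil$ extensions of the same colour. The result is a subtree with branching $\lceil K/p\rceil$ all of whose points $x_a$ lie in one piece.

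Let $G_j$ be a polynomial of degree at most $q^d$ that agrees with $u\cdot F^{d-j}$ on this piece. By (A2) and (A3), Proposition 3 applies to the subtree with $\delta'$ in place of $\delta$. It gives $K/p\le(22q)^{d^2}$. Consequently
$$2^{n/(32d^2)}\le K\le(484\,m\,q^{d+1})^{d^2}.$$
□

**Proof of Proposition 5:** On the strip $|\operatorname{Im}z|\le\pi/2$ we have $\operatorname{Re}e^{-z}\ge0$. So $\sigma$ is holomorphic there and $|\sigma|\le1$.

Let $\ell\ge1$ be an integer. On each of the $2\ell$ unit intervals of $[-\ell,\ell]$, replace $\sigma$ by its Taylor polynomial of degree $\ell$ at the midpoint. By Cauchy's estimates the error is at most $\sum_{k>\ell}\pi^{-k}\le2^{-\ell}$. To the left and right of $[-\ell,\ell]$ use the constants 0 and 1, with error at most $e^{-\ell}$. This activation function has order $2\ell+1$. The resulting network satisfies $|F-\tilde F|\le m2^{b-\ell}$.

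The map $F$ has Lipschitz constant at most $\Lambda=md\,4^b$. Hence, for $j\le d$,
$$|F^j-\tilde F^j|\le m2^{b-\ell}(1+\Lambda+\cdots+\Lambda^{d-1})\le\Lambda^d2^{-\ell}.$$
It suffices to take $\ell=\lceil d\log\Lambda+\log(1/\eta)\rceil+1$. □

**Proof of Theorem 2:** By Proposition 1 there are infinitely many $n\ge32d^3$ for which $N=5dn$ satisfies $\delta(N)\le\delta(n)^{4d}$. For these $N$, Proposition 4 gives (i).

For (ii), apply Proposition 5 with $\eta=\delta(N)/2$. The network $\tilde F$ tracks $\mathcal A$ for $d$ steps with error $\delta(N)$. Its order is at most $4C_d\max(m,b)$. Proposition 4 gives
$$484\,(4C_d)^{d+1}\max(m,b)^{d+2}\ge2^{N/(160d^5)} .$$
Since $d+2\le3d$, statement (ii) follows after discarding finitely many $N$. □

**Proof of Corollary 1:** Let $n=\lfloor\log(1/(2\varepsilon))/(4\alpha d)\rfloor$. For small $\varepsilon$ we have $n\ge32d^3$ and $2\varepsilon\le\delta(n)^{4d}$. By Proposition 4, every network of any order $q'$ that tracks $\mathcal A$ for $d$ steps with error $2\varepsilon$ satisfies
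$$968\,m\,(q')^{d+1}\ge(2\varepsilon)^{-1/(128\alpha d^5)} .$$
Taking $q'=q$ gives the first claim. For a logistic network, apply Proposition 5 with $\eta=\varepsilon$. The inequality then bounds $(m+b+\log\frac1\varepsilon)^{d+2}$ from below by a constant times a positive power of $1/\varepsilon$, which gives the second claim. The last claim follows from $\delta(N)/2\le2^{-N/d}$. □

**Proof of Proposition 6:** For $1\le c\le d$ and $r\ge1$, let the $r$–th quaternary digit of the $c$–th coordinate of $E(I)$ be 1 if the atom of level $(r-1)d+c$ is in $I$, and 0 otherwise. Let $p=\lceil N/d\rceil+1$. Then $\delta(N)\ge\frac23\,4^{1-p}$.

The truth value of an atom in $T_{\mathcal A}(I)$ is either constant or a copy of the truth value in $I$ of one atom of lower level. Hence $E(T(I)|_{pd})$ is a sum of $d$ vectors, each depending only on the first $p$ digits of one coordinate of $E(I)$. The $2^p$ values of these digits correspond to disjoint compact intervals. So $d(2^p-1)$ units compute a map $F$ with $F(E(I))=E(T(I)|_{pd})$ for all $I$.

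By acyclicity, $F^j(E(I))=E(T^j(I)|_{pd})$ for all $j\ge1$. The error is at most $\frac13\,4^{-p}<\delta(N)/2$. □

**Proof of Proposition 7:** Let $\nu$ number the subsets of the first $N$ atoms by $0,\ldots,2^N-1$, with $\nu(M_{\mathcal P}|_N)=0$. Put $\beta=2^{N+4}$ and
$$\psi(I)=\sum_{l\ge0}\nu(T^l(I)|_N)\,\beta^l .$$
The terms with $l\ge N$ vanish. So $\psi(I)$ is an integer in $[0,\beta^N)$. It depends only on $I|_N$, and its residue modulo $\beta$ determines $I|_N$. Moreover,
$$0\le\beta^{-j}\psi(I)-\psi(T^j(I))=\sum_{l<j}\nu(T^l(I)|_N)\,\beta^{l-j}\le\frac{2^N}{\beta-1}\le\frac18 .$$
Take $\gamma=\beta^{-N}$, $\rho=1/\beta$ and $\chi=\gamma\psi$. □

**Proof of Theorem 3:** Choose $0=N_0<N_1<\cdots$ with $h(N_i)\ge2^{N_{i-1}}$ for $i\ge1$. Let $\chi_i,\gamma_i,\rho_i$ be given by Proposition 7 for $N_i$. Define scales by $\mu_0=1$, $\lambda_1=\frac12$ and
$$\mu_i=\lambda_i\gamma_i/16,\qquad\lambda_{i+1}=\mu_i^2/4\qquad(i\ge1).$$
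Then $\lambda_{i+1}\le\lambda_i/2$ and $2\lambda_i\le\mu_{i-1}$ for all $i\ge1$.

*Step 1: The encoding.* Let $t=d-2$. Denote the unit vectors of $\mathbb R^d$ by $u_0,u_1,v_1,\ldots,v_t$, and read the index of $u_i$ modulo 2. Put
$$E_i(I)=\lambda_i\chi_i(I)\,u_i+\mu_{i+1}\sum_{k=1}^t\chi_i(T^k(I))\,v_k,\qquad E=\sum_{i\ge1}E_i .$$
Write $E_{\le p}$ and $E_{>p}$ for the partial sums and the tails. The vector $E_i(I)$ depends only on $I|_{N_i}$, and all coordinates of $E_{>p}$ lie in $[0,2\lambda_{p+1}]$. So $E$ is continuous and takes its values in $[0,1]^d$.

Suppose that $I|_{N_i}\ne J|_{N_i}$. Let $k\le i$ be least with $I|_{N_k}\ne J|_{N_k}$. Then
$$|E(I)-E(J)|\ge\lambda_k\gamma_k-2\lambda_{k+1}\ge15\mu_k\ge15\mu_i .\tag{A4}$$
Thus $E$ is an encoding. An error of at most $4\mu_i$ suffices for tracking to any degree $N\le N_i$.

*Step 2: A table combined with a linear map.* Let $p\ge0$ and let $L$ be a linear map. We construct a network with $2^{N_p}-1+d$ units such that
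$$F(E_{\le p}(I)+z)=E_{\le p}(T(I))+Lz\qquad\text{for all } I \text{ and all } |z|\le\mu_p .\tag{A5}$$

Let $w=u_0+u_1$. As in (A4), the numbers $w\cdot E_{\le p}(I)=\sum_{k\le p}\lambda_k\chi_k(I)$ belonging to different sets $I|_{N_p}$ are at least $15\mu_p$ apart. Since $|w\cdot z|\le2\mu_p$, the arguments $x$ in (A5) give values $w\cdot x$ in $2^{N_p}$ disjoint compact intervals, one for each set $I|_{N_p}$.

The required value of $F(x)-Lx$ is $E_{\le p}(T(I))-LE_{\le p}(I)$, which depends only on $I|_{N_p}$. So $2^{N_p}-1$ units compute $F(x)-Lx$, and $d$ further units compute $Lx$.

By induction, (A5) implies
$$F^j(E(I))-E(T^j(I))=L^jE_{>p}(I)-E_{>p}(T^j(I)),\tag{A6}$$
provided that $|L^kE_{>p}(I)|\le\mu_p$ for all $k<j$.

*Step 3: Proof of (ii).* Let $i\ge1$ and write
$$E_{>i-1}(I)=\lambda_i\chi_i(I)\,u_i+r_i(I),\qquad\text{where}\quad|r_i(I)|\le\mu_{i+1}+2\lambda_{i+1}\le\mu_i^2 .$$
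Take $p=i-1$ and $Lz=\rho_iz$. The proviso of (A6) holds for all $j$, because $2\lambda_i\le\mu_{i-1}$. By Proposition 7(ii), the error after any number of steps is at most
$$\lambda_i\gamma_i/8+2\mu_i^2\le4\mu_i .$$
The network has $2^{N_{i-1}}-1+d\le h(N_i)+d$ units. This proves (ii), with $N=N_i$.

*Step 4: Proof of (i).* For $t=0$ there is nothing to show. For $N\le N_1$ we use the network of Step 3 with $i=1$, which has $d$ units.

Now let $t\ge1$ and $N_{i-1}<N\le N_i$ with $i\ge2$. Take $p=i-2$ and define $L$ by
$$Lu_i=\rho_iu_i,\qquad Lu_{i-1}=0,\qquad Lv_1=\frac{\lambda_{i-1}}{\mu_i}\,u_{i-1},\qquad Lv_k=v_{k-1}\quad(2\le k\le t).$$
Every power of $L$ has operator norm at most $1/\mu_i$, so $|L^jr_i(I)|\le\mu_i$. For $0\le j\le t$ we find
$$L^jE_{>p}(I)=\lambda_{i-1}\chi_{i-1}(T^j(I))\,u_{i-1}+\mu_i\sum_{k=1}^{t-j}\chi_{i-1}(T^{j+k}(I))\,v_k+\lambda_i\rho_i^j\chi_i(I)\,u_i+L^jr_i(I).$$
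The norm of this vector is at most $\lambda_{i-1}+\mu_i\le\mu_{i-2}$, so (A6) applies.

Compare this vector with $E_{>p}(T^j(I))$, leaving the two remainders aside. The coordinates along $u_{i-1}$ agree. Those along each $v_k$ differ by at most $\mu_i$. Those along $u_i$ differ by at most $\lambda_i\gamma_i/8=2\mu_i$. The remainders add at most $\mu_i+\mu_i^2$, so the error is at most $4\mu_i$.

The network has $2^{N_{i-2}}-1+d\le h(N_{i-1})+d\le h(N)+d$ units. This proves (i). □
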